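# HOW MUCH OF A GENERAL AGENT MUST BE PLASTIC?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A general agent must act near-optimally for every reward. If it is frozen, it has to store essentially its whole environment. If it may rewrite its whole policy online, it needs to store nothing in advance. We ask what happens in between, when online learning may change only $M$ bits. For state–action rewards in MDPs with $S$ states, $A$ actions, horizon $H$ and regret $\delta$, we determine the answer up to logarithmic factors for all $M$ up to a constant fraction of $S$. Plastic bits *divide* the cost of generality. The optimal *frozen capacity* is $SA\min\{S,\ H^2\delta^{-2}(S/(M+1)+H)\}$, and the optimal amount of *offline data* is $S^2AH^3/((M+1)\delta^2)$. Each optimum is attained by a frozen planner whose only adaptation is to edit a few entries of its reward. For rewards that depend arbitrarily on the transition, the saving disappears.

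## 1 INTRODUCTION

A deployed model is rarely either untouched or retrained. More often, a large pretrained part stays fixed while a small part, such as a prompt or an adapter, is fitted to the task. The fixed part is paid for once, and the plastic part is paid for with every task.

Recent theory describes the two extremes. Broad competence forces an agent to contain a world model (Richens & Everitt, 2024; Richens et al., 2025). *General Agents Must Learn Online* (Anonymous, 2026) turns this into resource bounds: a frozen agent with regret $\delta$ for all transition rewards needs $\Omega(S^2A)$ bits and $\Omega(S^2A/\delta^2)$ offline transitions. That paper also shows that enough online interaction compensates for any shortage of capacity. It does not charge for the memory written during deployment, although it suggests that reward-specific memory could be much smaller than a world model.

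This raises the question of *how much of a general agent has to be plastic*. One might expect $M$ plastic bits to replace about $M$ frozen bits, which would make a small adapter irrelevant. We show that they do far more:

- *Plasticity divides capacity.* Over a wide range of $M$, the product of frozen and plastic bits is $\tilde\Theta(S^2AH^2/\delta^2)$ (Theorem 1).
- *Plasticity divides data.* The product of offline samples and plastic bits is $\tilde\Theta(S^2AH^3/\delta^2)$, with a different power of the horizon (Theorem 2).
- *Editing the reward is an optimal form of plasticity.* The agent never has to revise its world model, and the edit can be learned efficiently (Theorem 3).

Section 4.3 shows that the reward class is decisive. For transition rewards, both lower bounds for frozen agents survive $\Omega(S)$ plastic bits.

## 2 PRELIMINARIES

**Environments.** We consider MDPs with $S$ states, $A\ge2$ actions, kernel $P$ and discount $\gamma$. Put $H=1/(1-\gamma)$ and $N=SA$. A *row* is a pair $i=(s,a)$, with state $s_i=s$ and next-state distribution $P_i$. We write $P_if=\sum_xP_i(x)f(x)$. Unless stated otherwise, a reward is any vector $r\in[0,1]^N$.

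**Assumption 1.** *We have $\gamma\in[1/2,1)$ and $\delta\in(0,1]$. Both offline and online, the agent can sample from any row it chooses.*

**Value functions.** Policies are deterministic and stationary. We write $V^\pi$ and $V^*$ for the discounted value of $\pi$ and the optimal value in $(P,r)$. A policy is *$\delta$-optimal* if $V^\pi(s)\ge V^*(s)-\delta$ for every $s$.

**Conventions.** Let $L=\ln(SAH/\delta)$. Tildes hide fixed powers of $L$, and $C$ denotes a universal constant that may change between occurrences.

## 3 MEASURING PLASTICITY

**What may change after deployment?** Following Anonymous (2026), offline training produces a code $c\in\mathcal C$. The reward is then revealed, the agent interacts, and its continuation policy is evaluated. We add a limit on how much that policy can retain from the interaction.

**Definition 1** ($M$-plastic agent)**.** *An $M$-plastic agent has a fixed map $(c,r,m)\mapsto\pi_{c,r,m}$, where $m\in\{0,1\}^M$. It also has an online learner that receives $(c,r)$, takes finitely many samples, and outputs $m$. A code $c$ is **general for $P$** if, for every reward $r$, the resulting policy is $\delta$-optimal with probability at least $2/3$.*

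**Definition 2** (costs of generality)**.** *Over all $M$-plastic agents:*

- *$\mathsf{Cap}(M)$ is the least $\log_2|\mathcal C|$ such that every kernel has a general code.*
- *$\mathsf{Data}(M)$ is the least offline sample budget with which a training procedure outputs a general code with probability at least $2/3$ under every kernel. Here $\mathcal C$ is unrestricted, and training may be adaptive and randomized.*

Frozen agents have $M=0$. Once $M\ge S\log_2A$, the string $m$ can hold a whole policy, and both costs vanish.

**Remark 1.** One trained agent must handle *all* rewards, including rewards chosen after inspecting it. For a single reward chosen independently of training, $\tilde O(SAH^3/\delta^2)$ offline samples suffice without adaptation (Agarwal et al., 2020).

## 4 THEORETICAL CHARACTERIZATIONS

Throughout this section, $c_0>0$ is a sufficiently small universal constant.

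### 4.1 The frozen part

**How much must be stored?**

**Theorem 1** (plasticity divides capacity)**.** *If $\delta\le c_0$ and $M+1\le c_0S$, then*
$$\mathsf{Cap}(M)=\tilde\Theta\!\left(SA\,\min\left\{S,\ \frac{H^2}{\delta^2}\Big(\frac{S}{M+1}+H\Big)\right\}\right).$$

In a big world, where $S\ge H^3/\delta^2$, there are four regimes.

| Plastic bits | Frozen bits, up to logarithms |
|---|---|
| $M\lesssim H^2/\delta^2$ | $S^2A$ |
| $H^2/\delta^2\lesssim M\lesssim S/H$ | $S^2AH^2/(M\delta^2)$ |
| $S/H\lesssim M\le c_0S-1$ | $SAH^3/\delta^2$ |
| $M\ge S\log_2A$ | $0$ |

For example, fix $H$ and $\delta$. Then $\sqrt S$ plastic bits, far too few to write down a policy, reduce the frozen part from $S^2A$ to $\tilde O(S^{3/2}A)$ bits.

**How much must be observed offline?**

**Theorem 2** (plasticity divides data)**.** *If $\delta\le c_0$ and $M+1\le c_0S$, then*
$$\mathsf{Data}(M)=\tilde\Theta\!\left(\frac{S^2AH^3}{(M+1)\,\delta^2}\right).$$

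Theorem 2 interpolates between the quadratic dependence on $S$ of reward-free learning and the linear dependence of single-reward learning. At $M=0$, it strengthens the transition count of Anonymous (2026) by a factor $H^3$, with a smaller reward class.

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. The lower bounds lose no logarithms. They hold even if $m$ is chosen by an oracle that knows $P$.

### 4.2 The plastic part

**Intuition.** A compressed model cannot predict $P_iV$ accurately for every row $i$ and every value function $V$. It can, however, be accurate for *every* $V$ on *all but a few* rows. The failing rows depend on the reward, so the plastic bits are used to name and correct them.

**Theorem 3** (a few reward edits repair a frozen model)**.** *Let $k\in\{1,\dots,S\}$. Call a code containing a kernel $\hat P$ **repairable** if, for every reward $r$, the online learner of Appendix A finds with probability at least $2/3$ a vector $\Delta\in\mathbb R^N$ such that:*

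- *$\Delta$ has fewer than $k$ nonzero entries, each described, with its position, by $O(L)$ bits;*
- *every optimal policy of $(\hat P,r+\Delta)$ is $\delta$-optimal in $(P,r)$.*

*This learner takes $O(LSAH^3/\delta^2)$ samples and time polynomial in $S,A,H,1/\delta$. Moreover:*

*(a) Every $P$ has a repairable code of $O\big(L^4SA\min\{S,\,H^2\delta^{-2}(S/k+H)\}\big)$ bits.*

*(b) The empirical kernel formed from $O(LSH^3/(k\delta^2))$ samples per row is repairable with probability at least $2/3$.*

The edited entries may leave $[0,1]$. The online cost is the usual rate for solving one task from scratch (Gheshlaghi Azar et al., 2013; Agarwal et al., 2020). Confining what is learned to a short edit therefore costs no extra interaction, up to logarithms.

### 4.3 Interpretation and limits

**Why do the horizon exponents differ?** Storing the empirical kernel of part (b) would give a capacity product with $H^3$. Part (a) saves a factor $H$ by exploiting the structure of optimal values. Each optimal value function is the sum of a function with only $\tilde O(1+S/H)$ bits of description and a nonnegative remainder that no policy can accumulate quickly. A single reward-independent importance weight controls all these remainders.

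**Which rewards benefit?** With state–action rewards, all rows are tested against the same vector $V$. A transition reward $r(s,a,s')$ can test every row against a different vector.

**Theorem 4** (transition rewards defeat small adapters)**.** *Suppose generality is required for all transition rewards with values in $[0,1]$. If $\delta\le c_0$ and $M+1\le c_0S$, then $\mathsf{Cap}(M)=\Omega(S^2A)$ and $\mathsf{Data}(M)=\Omega(S^2A/\delta^2)$.*

Thus the two reward classes have the same frozen capacity at $M=0$, up to logarithms, but respond very differently to plasticity.

**What is not covered?** We count the bits that the continuation policy retains, and not the learner's scratch space. Theorems 1 and 2 are attained by different codes, and we do not claim that one code attains both. The window $c_0S\le M<S\log_2A$ and regrets above a constant remain open.

## 5 RELATED WORK

**Information in agents.** Anonymous (2026) is the closest work, and we adopt its notions of persistent code and continuation policy. Harwood et al. (2026) show that one optimal policy carries $S\log A$ bits about a uniformly random environment. Yamin et al. (2026) show that memory must separate domains that require incompatible actions. In contrast, we budget shared and reward-specific information separately and determine their tradeoff.

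**Learning before the query.** The $S^2A$ scaling of reward-free exploration is due to Jin et al. (2020). Pla et al. (2026) separate offline from query-time samples when the query is a state and a context. Feng et al. (2019) study the samples saved by an approximate model. None of these works limits the size of the adaptation.

**Repairing models through rewards.** Changing the reward to compensate for a limited planner or a wrong model is an established idea (Sorg et al., 2010; Talvitie, 2018). The dense correction $\gamma(P-\hat P)V$ appears in Rakhsha et al. (2022). Our contribution is that the correction can be sparse for all rewards, and that no other use of the same number of bits does substantially better.

**Techniques.** The gap between for-each and for-all guarantees is familiar in sketching (Andoni et al., 2016). Product tradeoffs arise for streaming with untrusted help (Chakrabarti et al., 2009). Controlling every direction on most independent blocks is the principle behind Lugosi & Mendelson (2019). We also borrow:

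- the total variance argument of Gheshlaghi Azar et al. (2013);
- the absorbing-state argument of Agarwal et al. (2020);
- Maurey's sampling method (Pisier, 1981);
- the logarithmic design of Kiefer & Wolfowitz (1960), which Li et al. (2024) apply to occupancy measures.

## 6 CONCLUSIONS

We determined how the capacity and offline data of a general agent depend on the number of bits it may change online.

**Takeaway.** *A frozen model may be wrong for many tasks, provided that it is wrong in few places for each.* A small plastic memory can then replace a much larger frozen one.

## A PROOF OF THEOREM 3 AND THE UPPER BOUNDS

There are four steps. **Step 1** gives each row an error allowance. **Step 2** builds a model that exceeds the allowance on few rows. **Step 3** learns the allowance online, and **Step 4** learns the edit. Throughout, $\eta=\delta/(3000H)$ and $C_1$ is a large universal constant.

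**Step 1: error allowances.** For a policy and an initial state, let $\mu_i=(1-\gamma)\sum_t\gamma^t\Pr((s_t,a_t)=i)$ under $P$. Let $\mathcal O$ be the convex hull of these probability vectors, and put
$$\|e\|_{\mathcal O}=\max_{\mu\in\mathcal O}\sum_i\mu_i|e_i|.$$
Adding $e$ to the reward changes the value of every policy under $P$ by at most $H\|e\|_{\mathcal O}$. Telescoping gives, for $f\ge0$ and $\mu\in\mathcal O$,
$$0\le\sum_i\mu_i\big(f(s_i)-\gamma P_if\big)\le\|f\|_\infty/H.\tag{1}$$

Let $\sigma_i=1+\mathrm{Var}_{P_i}(V^*)/H$. We have $0\le\gamma P_iV^*\le V^*(s_i)\le H$. Applying (1) first to $(V^*)^2$ and then to $V^*$ yields
$$\gamma\sum_i\mu_i\mathrm{Var}_{P_i}(V^*)\le\sum_i\mu_i\big(V^*(s_i)^2-(\gamma P_iV^*)^2\big)\le2H\sum_i\mu_i\big(V^*(s_i)-\gamma P_iV^*\big)\le2H.$$
Hence $\|\sigma\|_{\mathcal O}\le5$.

For part (a), set $n=\lceil C_1L^3\eta^{-2}(H+S/k)\rceil$, so that $n\ge H^3$. Split $P$ entrywise into a coarse part $P^{\rm c}=\lfloor nP\rfloor/n$ and a fine part $P^{\rm f}=P-P^{\rm c}$. Each row of $P^{\rm c}$ has at most $n$ nonzero entries, and all entries of $P^{\rm f}$ lie in $[0,1/n]$.

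For $y'\in\mathbb R^N$, let $\Phi(y')$ be the unique solution $W$ of
$$W(s)=\gamma\max_a\big(P^{\rm c}_{s,a}W+y'_{s,a}\big).\tag{2}$$
The right side is a monotone contraction, so $\Phi$ is well defined and monotone. Given the reward, put
$$y=P^{\rm f}V^*,\qquad u_j=V^*-\Phi\big((y-j)^+\big)\quad(j\ge0).$$

**Lemma A.1** (Proof in Appendix A.1)**.** *There are a set $\mathcal W\subset[0,H]^S$ with $\ln|\mathcal W|\le CL^2(1+S/H)$ and an integer vector $w\in[1,H+1]^S$, both independent of the reward, such that for every reward:*

1. *$0\le u_j\le H$ and $\|P^{\rm f}u_j\|_{\mathcal O}\le j+2$;*
2. *some $W\in\mathcal W$ satisfies $0\le V^*-W\le u_1$;*
3. *$\|P^{\rm f}w\|_{\mathcal O}\le2$ and $\sum_xu_1(x)/w(x)\le4S$.*

Define the allowance $\tau=\sigma+P^{\rm f}(u_1+w)$ in part (a), and $\tau=\sigma$ in part (b).

**Step 2: a model with few exceptions.**

**Lemma A.2** (Proof in Appendix A.2)**.** *Consider the following property of a kernel $\hat P$: for every reward and every $V$ with $\|V-V^*\|_\infty\le1$, fewer than $k$ rows violate*
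$$|(\hat P_i-P_i)V|\le15\eta\tau_i.\tag{3}$$
*In part (a), it holds for some $\hat P$ with at most $2n$ nonzero entries per row, each of $O(L)$ bits. In part (b), it holds with probability at least $2/3$ for the empirical kernel from $\lceil C_1LSH/(k\eta^2)\rceil$ samples per row.*

The code is $(\hat P,P^{\rm c},w)$ in part (a), which takes $O(LN\min\{S,n\})$ bits. In part (b) it is $\hat P$. Fix a code with the property above, and fix a reward.

**Step 3: learning the allowance.** Every estimate below uses fresh samples. Constants are chosen so that the total failure probability in Steps 3 and 4 is at most $1/3$.

Gheshlaghi Azar et al. (2013) show that value iteration on an empirical kernel from $O(H^3\log(N/\beta))$ samples per row estimates $V^*$ within $1$ in sup norm, with probability $1-\beta$. Let $V_0\in[0,H]^S$ be this estimate. Each of $\mathrm{Var}_{P_i}(V_0)$ and $\mathrm{Var}_{P_i}(V^*)$ is at most twice the other plus $2$. Since $H\ge2$,
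$$\sigma_i\le\sigma_i':=2+2\mathrm{Var}_{P_i}(V_0)/H\le4\sigma_i.$$

By Hoeffding's inequality, $O(LH^2)$ samples per row estimate all $P_if$ to any constant accuracy, for a known $f$ of range $O(H)$. This suffices to estimate $\sigma_i'$, using $f=V_0$ and $f=V_0^2/H$. In part (a), it also suffices to estimate $P^{\rm f}_if=P_if-P^{\rm c}_if$.

In part (a), estimate $P^{\rm f}V_0$ within $1$ by $\hat y$, so that $\|\hat y-y\|_\infty\le2$. Compute
$$u'=V_0+1-\Phi\big((\hat y-3)^+\big).$$
Monotonicity of $\Phi$ gives $u_1\le u'\le u_5+2$.

Now estimate $\sigma'+P^{\rm f}(u'+w)$ within $1$ and add $1$. In part (b), do the same for $\sigma'$ alone. The result $\hat\tau$ satisfies
$$\hat\tau\ge\tau\ge\sigma\ge1,\qquad\|\hat\tau\|_{\mathcal O}\le20+9+2+2=33.\tag{4}$$

**Step 4: learning the edit.** Let $P'$ be an empirical kernel from $\lceil CLH/\eta^2\rceil$ fresh samples per row. Clip the frozen prediction to a band around the online prediction:
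$$\phi_i(V)=\operatorname{median}\big(P_i'V-18\eta\hat\tau_i,\ \hat P_iV,\ P_i'V+18\eta\hat\tau_i\big).$$
Each $\phi_i$ is $1$-Lipschitz in the sup norm, and $\phi_i(V)$ lies between $P_i'V$ and $\hat P_iV$. Hence
$$(TV)(s)=\max_a\big(r_{s,a}+\gamma\phi_{s,a}(V)\big)$$
defines a contraction of $[0,H]^S$. Let $\bar V$ be its fixed point, and let $\zeta=\|\bar V-V^*\|_\infty$.

We first bound $(P'-P)\bar V$, although $\bar V$ depends on $P'$. For $z\in[0,H]$, let $V^{s,z}$ be the fixed point when coordinate $s$ of $T$ is replaced by the constant $z$. It is independent of the samples taken at $s$. It is $1$-Lipschitz in $z$, and $V^{s,\bar V(s)}=\bar V$.

Hoeffding's inequality and a union bound give
$$|(P_i'-P_i)(V^{s_i,z}-V^*)|\le\eta\|V^{s_i,z}-V^*\|_\infty$$
for all rows $i$ and all multiples $z$ of $\eta/3$ in $[0,H]$. Taking $z$ within $\eta/3$ of $\bar V(s_i)$ yields $|(P_i'-P_i)(\bar V-V^*)|\le\eta(1+\zeta)$. Bernstein's inequality, in the form (7) below, gives $|(P_i'-P_i)V^*|\le\eta\sigma_i$ for all rows. Therefore
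$$|(P_i'-P_i)\bar V|\le\eta(2+\zeta)\hat\tau_i.\tag{5}$$

Put $e=\gamma(\phi(\bar V)-P\bar V)$ and $\bar\Delta=\gamma(\phi(\bar V)-\hat P\bar V)$. Then
$$\bar Q:=r+\gamma\phi(\bar V)=r+e+\gamma P\bar V=r+\bar\Delta+\gamma\hat P\bar V.\tag{6}$$
So $\bar Q$ is the optimal action-value function of both $(P,r+e)$ and $(\hat P,r+\bar\Delta)$.

By (5), $|e|\le\eta(20+\zeta)\hat\tau$. By (4),
$$\zeta\le H\|e\|_{\mathcal O}\le0.011\,\delta\,(20+\zeta).$$
It follows that $\zeta\le1$ and $H\|e\|_{\mathcal O}\le\delta/4$.

Lemma A.2 now applies to $\bar V$. Outside fewer than $k$ rows, (3) and (5) give $|(\hat P_i-P_i')\bar V|\le18\eta\hat\tau_i$, and hence $\bar\Delta_i=0$. All entries satisfy $|\bar\Delta_i|\le H$.

Let $g=\delta/(6H^2)$. The learner computes $\bar\Delta$ within $g/2$ by iterating $T$, and rounds toward zero to multiples of $g$. The result $\Delta$ has fewer than $k$ nonzero entries, each of $O(L)$ bits, and $\|\Delta-\bar\Delta\|_\infty\le\delta/(4H^2)$.

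The optimal action values of $(\hat P,r+\Delta)$ are then within $\delta/(4H)$ of $\bar Q$. Any optimal policy $\pi$ of that MDP thus satisfies $\bar Q(s,\pi(s))\ge\bar V(s)-\delta/(2H)$. By (6), it is $\delta/2$-optimal in $(P,r+e)$, and so it is $\delta$-optimal in $(P,r)$. This proves Theorem 3.

**Upper bounds in Theorems 1 and 2.** Let $b_0=O(L)$ be the number of bits per edited entry, and take $k=1+\lfloor M/b_0\rfloor$. The edit fits in $M$ bits, and $(M+1)/b_0\le k\le S$. Parts (a) and (b) give the two bounds. ∎

### A.1 Proof of Lemma A.1

*Item 1.* Suppose $0\le y'\le y$. The map in (2) preserves $\{W:0\le W\le V^*\}$, because $\gamma P_iV^*\le V^*(s_i)$. Thus $0\le\Phi(y')\le V^*$, which gives $0\le u_j\le H$.

For $W=V^*-u_j$, equation (2) gives
$$W(s_i)\ge\gamma\big(P^{\rm c}_iW+P^{\rm f}_iV^*-j\big)=\gamma\big(P_iW+P^{\rm f}_iu_j-j\big).$$
Averaging over $\mu\in\mathcal O$ and using (1), we get $\sum_i\mu_iP^{\rm f}_iu_j\le j+1/\gamma\le j+2$.

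*Item 2.* Draw $J=\lceil10H^2S\ln(4N)/n\rceil$ independent symbols $X_1,\dots,X_J$. Each equals state $x$ with probability $V^*(x)/(HS)$ and is blank otherwise. Let $\tilde y_i$ be the average of $HS\,P^{\rm f}_i(X_l)$ over $l$, where blanks contribute zero.

Each term lies in $[0,HS/n]$, has mean $y_i\le H$, and has variance at most $H^2S/n$. Bernstein's inequality gives
$$\Pr\big(|\tilde y_i-y_i|>1/2\big)\le2e^{-Jn/(10H^2S)}\le1/(2N).$$
So for some outcome, $y'=(\tilde y-1/2)^+$ satisfies $(y-1)^+\le y'\le y$. Then $W=\Phi(y')$ lies in $[0,H]^S$ and satisfies $0\le V^*-W\le u_1$.

Given $P$, this $W$ is determined by the symbols. Let $\mathcal W$ collect these vectors over all rewards. Then $|\mathcal W|\le(S+1)^J$, and $n\ge H^3$ gives the claimed size.

*Item 3.* For $\mu\in\mathcal O$, let $\nu_\mu=\sum_i\mu_iP^{\rm f}_i$, which has mass at most $1$. Let $\bar\nu$ maximize $\sum_x\ln(\nu(x)+1/(SH))$ over the compact convex set of these vectors. First-order optimality gives
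$$\sum_x\frac{\nu_\mu(x)}{\bar\nu(x)+1/(SH)}\le\sum_x\frac{\bar\nu(x)}{\bar\nu(x)+1/(SH)}\le S.$$
Set $w(x)=\lceil1/(S\bar\nu(x)+1/H)\rceil$. Then $\nu_\mu w\le2$ for every $\mu$. By item 1,
$$\sum_x\frac{u_1(x)}{w(x)}\le S\,\bar\nu u_1+\sum_x\frac{u_1(x)}H\le4S.\qquad∎$$

### A.2 Proof of Lemma A.2

We use two elementary facts. First, let $\bar Y$ be the average of $n$ independent copies of $Y$, where $|Y-\mathbb EY|\le b$ and $\mathrm{Var}(Y)\le b\theta$. Bernstein's inequality gives
$$\Pr\big(|\bar Y-\mathbb EY|>\eta\theta\big)\le2\exp\big(-n\eta^2\theta/(3b)\big).\tag{7}$$

Second, suppose that for each $f$ in a finite set $\mathcal F$, rows fail independently with probability at most $2e^{-a}$, where $a\ge2\ln(2N)$. With probability at least $1-\beta$,
$$\text{every }f\in\mathcal F\text{ has fewer than }\tfrac2a\ln(|\mathcal F|/\beta)\text{ failing rows.}\tag{8}$$
Indeed, a given $f$ has at least $j$ failures with probability at most $(2Ne^{-a})^j\le e^{-aj/2}$. Take $j$ to be the ceiling of the bound in (8), and sum over $f$.

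**Part (b).** Here $n$ denotes the number of samples per row. Let $\mathcal F$ consist of the vectors in $[-2,H+1]^S$ whose entries are multiples of $\eta$, so that $\ln|\mathcal F|\le CLS$.

Apply (7) with $b=3H$ and $\theta=1+\mathrm{Var}_{P_i}(f)/H$, and then (8) with $a=n\eta^2/(9H)$. With probability at least $2/3$, every $f\in\mathcal F$ satisfies $|(\hat P_i-P_i)f|\le\eta\theta$ outside fewer than $k$ rows.

Round $V$ down to $f\in\mathcal F$. Then $\|f-V^*\|_\infty\le2$, so $\mathrm{Var}_{P_i}(f)\le2\mathrm{Var}_{P_i}(V^*)+8$. Rounding adds at most $\eta$ to the error, so the total is at most $6\eta\sigma_i$.

**Part (a).** Keep unchanged the rows whose fine part is zero. For every other row, define
$$\lambda_i=P^{\rm f}_i\mathbf 1,\qquad p_i=P^{\rm f}_i/\lambda_i,\qquad Z_i=p_iw,\qquad\omega_i(x)=\frac{2Z_i}{Z_i+w(x)}.$$
Then $p_i/\omega_i$ is a probability vector. Draw $n$ samples from it, independently across rows. Let $\tilde p_if$ be the sample average of $\omega_if$, which is unbiased for $p_if$. Put
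$$E_i=\tilde p_i-p_i,\qquad\hat P_i=P^{\rm c}_i+\lambda_i\,\tilde p_i/(\tilde p_i\mathbf 1).$$

We show that each of the following three properties holds with probability at least $0.9$. The condition $a\ge2\ln(2N)$ in (8) always holds because $n\eta^2\ge C_1L^3H$.

*(i) Mass.* Since $0\le\omega_i\le2$, inequality (7) and a union bound give $|E_i\mathbf 1|\le\eta$ for all rows.

*(ii) The family $\mathcal W$.* Apply (7) to $\omega_i(W-p_iW)$, with $b=2H$ and $\theta=1+\mathrm{Var}_{p_i}(W)/H$. Apply (8) with $a=n\eta^2/(6H)$. Then every $W\in\mathcal W$ satisfies
$$|E_i(W-p_iW)|\le\eta\big(1+\mathrm{Var}_{p_i}(W)/H\big)$$
outside at most $CL^2(S+H)/(n\eta^2)$ rows.

*(iii) Remainders.* We claim that every $v\in[0,2H]^S$ with $\sum_xv(x)/w(x)\le6S$ satisfies
$$|E_iv|\le\eta\,(p_iv+Z_i+2)$$
outside at most $CL^3(S+H)/(n\eta^2)$ rows.

Round $v$ down to multiples of $\eta$, which changes $E_iv$ by at most $2\eta$. Split the rounded vector as $v_0+\dots+v_{j_*}$, where $j_*=\lceil\log_2(2H)\rceil$. Here $v_0$ is its restriction to $\{v/w\le1\}$, and $v_j$ is its restriction to $\{2^{j-1}<v/w\le2^j\}$.

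The support of $v_j$ has size at most $12S2^{-j}$. So $v_j$ lies in a fixed family of logarithmic size at most $CLS2^{-j}$. Since $\omega_i\le2Z_i/w$, we also have $0\le\omega_iv_j\le2^{j+1}Z_i$.

Apply (7) with $b=2^{j+1}Z_i$ and $\theta=p_iv_j+Z_i/(j_*+1)$. Apply (8) with
$$a=\frac{n\eta^2}{6\cdot2^j(j_*+1)},\qquad\beta=\frac{0.1}{j_*+1}.$$
Since $2^j\le4H$, each scale has at most $CL^2(S+H)/(n\eta^2)$ exceptions. Summing errors and exceptions over $j$ proves the claim.

Fix samples with all three properties. Given $r$ and $V$, take $W$ from Lemma A.1 and let $v=V+1-W$. Then $0\le v\le u_1+2$, so (iii) applies by item 3 of that lemma. Since $S+H\le k(H+S/k)$, properties (ii) and (iii) exclude fewer than $k$ rows in total when $C_1$ is large.

We have the identity
$$(\hat P_i-P_i)V=\frac{\lambda_i}{\tilde p_i\mathbf 1}\Big(E_i(W-p_iW)+E_iv-(p_iv)\,E_i\mathbf 1\Big).$$
On the remaining rows, its absolute value is therefore at most
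$$2\eta\lambda_i\big(7+\mathrm{Var}_{p_i}(W)/H+2p_iu_1+Z_i\big).$$
Moreover, $\mathrm{Var}_{p_i}(W)\le2\mathrm{Var}_{p_i}(V^*)+2Hp_iu_1$, and
$$\lambda_i\mathrm{Var}_{p_i}(V^*)=\min_zP^{\rm f}_i(V^*-z)^2\le\mathrm{Var}_{P_i}(V^*).$$
So the error is at most $14\eta\tau_i$.

Finally, round each entry of $\hat P$ up or down to a multiple of $1/\lceil S(H+1)/\eta\rceil$, preserving zeros and row sums. This adds at most $\eta$, which proves (3). ∎

## B PROOFS OF THE LOWER BOUNDS

**Step 1** shows that short lists cannot answer approximate matrix–vector queries for many matrices at once. **Step 2** converts this into capacity and data bounds. **Steps 3–5** realize the queries in three families of MDPs. We write $\epsilon=\delta/H$ and label the actions $0,\dots,A-1$.

**Step 1: a matrix problem.** Fix positive integers $R,t,b,\ell$. A *table* $G$ has $R$ rounds, each consisting of $t$ blocks $G_{\rho,j}\in\{\pm1\}^{b\times\ell}$. Let $G_\rho$ be the block-diagonal matrix of round $\rho$, and put
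$$q=bt,\qquad\kappa=\min\{b,\ell\},\qquad d=Rq\ell.$$

A *query* consists of a round $\rho$, a vector $v=(v_1,\dots,v_t)\in[-1,1]^{t\ell}$ and a threshold $z\in[-1,1]$. Write $y=G_\rho v/\ell\in[-1,1]^q$. A bit $\xi_i$ is *wrong* if $\xi_i\ne\mathbf 1\{y_i>z\}$. A vector $\xi\in\{0,1\}^q$ *answers* the query if
$$\sum_{i:\ \xi_i\text{ wrong}}|y_i-z|\le c_1q/\sqrt\kappa.\tag{9}$$

Call a table *regular* if every block has operator norm at most $C_0\sqrt{b\ell/\kappa}$. For a universal $C_0$, a uniformly random sign block meets this bound with probability at least $2^{-0.1}$ (Vershynin, 2018, Theorem 4.4.5). So at least $2^{0.9d}$ tables are regular.

**Lemma B.1** (Proof in Appendix B.1)**.** *There is a universal $c_1\in(0,1)$ with the following property. Let $M\le c_1q$, and let $\mathcal E$ be a set of regular tables. Suppose each query has a list of at most $2^M$ vectors that contains an answer for every $G\in\mathcal E$. Then $|\mathcal E|\le2^{d/2}$.*

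**Step 2: from tables to agents.** Say that kernels $(P_G)$ *realize* the queries if each query has a reward, and a rule for reading bits from a policy, such that every $\delta$-optimal policy in $P_G$ yields an answer. The reward and the rule must not depend on $G$.

Suppose this holds and $M\le c_1q$. A fixed code offers at most $2^M$ policies per reward. By Lemma B.1, it is general for at most $2^{d/2}$ regular tables. Hence
$$\mathsf{Cap}(M)\ge0.4\,d.\tag{10}$$

Suppose also that $d\ge10$, and that some kernel $P_0$ satisfies $\mathrm{KL}(P_{G,i}\|P_{0,i})\le\chi$ for all $G$ and $i$. Draw a uniformly random regular $G$, and train with a budget of $n$ samples. Compare the law of $(G,c)$ with its law when the samples come from $P_0$. By the chain rule, their divergence is at most $n\chi$.

The event that $c$ is general for $P_G$ has probability at least $2/3$ under the first law. Under the second law, $c$ is independent of $G$, so this probability is at most $2^{-0.4d}$. Data processing gives $n\chi\ge(\tfrac23\cdot0.4d-1)\ln2$. Thus
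$$\mathsf{Data}(M)\ge d/(10\chi).\tag{11}$$

In each construction below:

- action $0$ at a decision state follows the stated formula with $G$ replaced by zero, and $P_0$ is the kernel with $G=0$;
- unused states are absorbing, and unspecified rewards are zero;
- each round names an action $a\ne0$, and the bit at a decision state records whether the policy plays $a$.

Taking $c_0$ small relative to $c_1$ ensures $d\ge10$, $M\le c_1q$, and the stated inequalities between parameters.

**Step 3: the product bounds.** Set
$$q_0=\Big\lceil\frac{M+1}{c_1}\Big\rceil,\quad b_*=\Big\lfloor\Big(\frac{c_1}{6\epsilon}\Big)^2\Big\rfloor,\quad b=\min\{q_0,b_*\},\quad t=\Big\lceil\frac{q_0}b\Big\rceil,\quad\ell=\Big\lfloor\frac S{4t}\Big\rfloor,\quad\alpha=\sqrt{\frac b{b_*}}.$$
Then $q_0\le q\le2q_0\le S/8$ and $\ell\ge b$, so $\kappa=b$.

Create $2t\ell$ absorbing states $(j,x,\pm)$, with $j\le t$ and $x\le\ell$. Create $\lfloor S/(2q)\rfloor$ batches of decision states, each containing $t$ groups of $b$ states. A round $\rho$ is a batch together with an action $a\ne0$. At state $i$ of group $j$ in that batch, action $a$ stays put with probability $\gamma$. It moves to $(j,x,\pm)$ with probability
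$$(1-\gamma)\,\frac{1\pm\alpha G_{\rho,j}(i,x)}{2\ell}.$$

For a query $(\rho,v,z)$, give reward $(1\pm v_j(x))/2$ at $(j,x,\pm)$. At decision states, give $1/2$ to action $0$ and $(1-\gamma\alpha z)/2$ to action $a$.

At a state of the queried batch, always playing action $0$ has value $(1+\gamma)/(2(1-\gamma^2))$. Always playing $a$ changes this value by
$$\frac{\gamma\alpha\,(y_i-z)}{2(1-\gamma^2)},$$
where $y_i$ is the coordinate of $y$ for that state. Every other action has value at most $\gamma/(1-\gamma^2)$, so it is no better than action $0$.

A wrong bit therefore costs at least $\alpha H|y_i-z|/6$. For a $\delta$-optimal policy, every wrong bit has $|y_i-z|\le6\epsilon/\alpha\le c_1/\sqrt b$. This gives (9).

We have $d\ge(S/4)(A-1)\ell\ge S^2Ab/(128q_0)$. Bounding KL divergence by $\chi^2$-divergence lets us take $\chi=\alpha^2/H$. Now (10) and (11) give
$$\mathsf{Cap}(M)=\Omega\Big(SA\min\Big\{S,\frac S{(M+1)\epsilon^2}\Big\}\Big),\qquad\mathsf{Data}(M)=\Omega\Big(\frac{S^2AH}{(M+1)\epsilon^2}\Big).\tag{12}$$
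This completes the proof of Theorem 2.

**Step 4: the capacity floor.** For Theorem 1, it remains to show that $\mathsf{Cap}(M)=\Omega(SA\min\{S,H/\epsilon^2\})$. If $S<8H$, this follows from (12), since $\epsilon^{-2}\ge H^2>S/4$. Otherwise set
$$h=\lceil H\rceil,\quad t=1,\quad b=\lfloor S/2\rfloor,\quad\ell=\min\Big\{\Big\lfloor\frac S{4h}\Big\rfloor,\Big\lfloor\Big(\frac{c_1}{96\epsilon}\Big)^2\Big\rfloor\Big\},$$
so that $\kappa=\ell\ge1$.

Create $b$ decision states and $2h\ell$ gates $(j,x,\pm)$, with $j\le h$ and $x\le\ell$. A round is a pair $(a,j)$ with $a\ne0$. At decision state $i$, action $a$ moves to $(j,x,\pm)$ with probability $(1\pm G_{(a,j)}(i,x))/(2h\ell)$. At a gate, action $0$ returns to a uniformly random decision state, and all other actions loop.

For a query $((a,j),v,z)$, put $\theta=\gamma H/(8h)\in[1/32,1/8]$. Looping at a gate $(j,x,\pm)$ of the queried group earns $(7\pm v(x))/8$. At decision states, action $0$ earns $1/8$ and action $a$ earns $1/8-\theta z$.

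We claim that the optimal values are:

- $H(7\pm v(x))/8$ at the queried gates;
- $\gamma U$ at the other gates;
- $Q_0+\theta(y_i-z)^+$ at decision state $i$.

Here $U\ge0$ is the average of the claimed decision-state values, and
$$Q_0=\frac18+\gamma^2\Big(1-\frac1h\Big)U+\frac{7\gamma H}{8h}.$$
These linear equations determine $U$, and they imply
$$\Big(\frac1H+\frac\gamma h\Big)U\le\Big(1-\gamma^2\big(1-\tfrac1h\big)\Big)U\le\frac38+\frac{7\gamma H}{8h}\le\frac{3H}4\Big(\frac1H+\frac\gamma h\Big).$$
So $U\le3H/4$. Looping is therefore greedy at the queried gates, and returning is greedy at the other gates. At decision state $i$, action $0$ has action value $Q_0$ and action $a$ has $Q_0+\theta(y_i-z)$. Every other action has at most $Q_0-1/8+\theta\le Q_0$. The Bellman equation holds, which proves the claim.

Let $\pi$ be $\delta$-optimal. Put $\Lambda=V^*-V^\pi$, and let $\bar\Lambda\le\min\{\delta,U\}$ be its average over decision states. At an unqueried gate, $\Lambda$ equals $\gamma\bar\Lambda$ or $\gamma U$, so it is at least $\gamma\bar\Lambda$. Hence
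$$\Lambda(i)\ge\theta\,|y_i-z|\,\mathbf 1\{\text{bit }i\text{ is wrong}\}+\gamma^2(1-1/h)\bar\Lambda.$$
Sum over $i$ and use $1-\gamma^2(1-1/h)\le3/H$. The left side of (9) is then at most $3\epsilon b/\theta\le96\epsilon b\le c_1q/\sqrt\kappa$.

Finally, $d=(A-1)hb\ell=\Omega(SA\min\{S,H/\epsilon^2\})$. Together, (10) and (12) complete the proof of Theorem 1.

**Step 5: transition rewards.** Set $b=1$, $t=\lfloor S/2\rfloor$, $\ell=\lfloor S/4\rfloor$ and $\alpha=4\delta/c_1\le1$. There are $t$ decision states and $2\ell$ absorbing states $(x,\pm)$. A round is an action $a\ne0$. At decision state $j$, action $a$ moves to $(x,\pm)$ with probability $(1\pm\alpha G_{a,j}(x))/(2\ell)$.

For a query $(a,v,z)$, this transition earns $1/2\pm v_j(x)/4-\alpha z/4$. Action $0$ at a decision state earns $1/2$. The advantage of $a$ over action $0$ is $\alpha(y_j-z)/4$. So every wrong bit of a $\delta$-optimal policy has $|y_j-z|\le c_1$, which gives (9).

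Here $d=\Omega(S^2A)$, and we may take $\chi=\alpha^2$. Equations (10) and (11) prove Theorem 4. ∎

### B.1 Proof of Lemma B.1

Let $J$ be a large integer constant, and set $c_1=J^{-3}$. We may assume that $\mathcal E$ is nonempty. We show that short lists force $\mathcal E$ to have small Gaussian width.

We will twice split a standard Gaussian vector $g\in\mathbb R^p$ as $g'+g''$, where $g'$ is $g$ clipped coordinatewise to $[-K,K]$. Since $|g_i''|\le g_i^2/K$,
$$\mathbb E\|g''\|_2\le\sqrt{3p}/K.\tag{13}$$

**Part 1: one query vector.** Fix $\rho$ and $v$, and write $x(G)=\sqrt\kappa\,G_\rho v/\ell$. Regularity gives $\|x(G)\|_2\le C_0\sqrt q$.

Use the $2J^2$ thresholds $z_j=j/(J\sqrt\kappa)$, for $-J^2\le j<J^2$. For each $G\in\mathcal E$, select a listed answer $\xi^{(j)}$ at each threshold. If $|z_j|>1$, use the correct bits, which do not depend on $G$. Put
$$\hat x=-J\mathbf 1+\frac1J\sum_j\xi^{(j)}.$$

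If all bits were correct, $\hat x_i$ would be within $1/J$ of $x_i$ clipped to $[-J,J]$. This clipping changes $x$ by at most $\|x\|_2^2/J$ in $\ell_1$ norm.

For each $i$, at most two values of $j$ satisfy $|x_i-j/J|<1/J$. For each $j$, inequality (9) allows at most $c_1Jq$ wrong bits with $|x_i-j/J|\ge1/J$. So there are at most $2q+2J^3c_1q=4q$ wrong bits in total, and
$$\|x-\hat x\|_1\le(C_0^2+5)\,q/J.$$

The vector $\hat x$ takes at most $2^{2J^2M}\le2^{2q/J}$ values. Choose one representative $x(G)$ for each value. For a standard Gaussian $g\in\mathbb R^q$, the expected maximum of $\langle g,x\rangle$ over the representatives is at most $2C_0q/\sqrt J$.

Every $x(G)$ differs from its representative by at most $Cq/J$ in $\ell_1$ norm and $2C_0\sqrt q$ in $\ell_2$ norm. Split $g$ at $K=\sqrt J$. Use the $\ell_1$ bound against $g'$, and the $\ell_2$ bound with (13) against $g''$. This gives
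$$\mathbb E\max_{G\in\mathcal E}\langle g,x(G)\rangle\le Cq/\sqrt J.\tag{14}$$

**Part 2: a Gaussian query vector.** Let $f\in\mathbb R^{t\ell}$ be an independent standard Gaussian, and split it at $K=J^{1/4}$. Apply (14) conditionally with $v=f'/K$. Bound the contribution of $f''$ by regularity and (13). We obtain
$$X_\rho:=\mathbb E\max_{G\in\mathcal E}g^\top G_\rho f\le\frac{q\ell}{\sqrt\kappa}\Big(\frac{CK}{\sqrt J}+\frac CK\Big)\le CJ^{-1/4}\,\frac{q\ell}{\sqrt\kappa}.\tag{15}$$

**Part 3: a Gaussian table.** Let $\Gamma$ be a table of independent standard Gaussians. Suppose $\kappa=b$; the other case follows by transposing the blocks and exchanging $g$ and $f$.

The blocks of round $\rho$ can be generated as $\Gamma_{\rho,j}=\sum_{l=1}^\kappa o_{j,l}f_{j,l}^\top$. Here $(o_{j,l})_l$ is a uniformly random orthonormal basis of $\mathbb R^b$, the $f_{j,l}\in\mathbb R^\ell$ are standard Gaussian, and all bases and Gaussian vectors are independent. The $\kappa$ summands have the same law, so
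$$\mathbb E\max_G\sum_j\langle\Gamma_{\rho,j},G_{\rho,j}\rangle\le\kappa\,\mathbb E\max_G\sum_jo_{j,1}^\top G_{\rho,j}f_{j,1}\le\sqrt{\pi\kappa/2}\;X_\rho.$$
For the last inequality, write each block of $g$ as a uniform direction times an independent length, whose mean is at least $\sqrt{2\kappa/\pi}$. Then apply Jensen's inequality to the lengths.

Summing over rounds and using (15), we get
$$\mathbb E\max_{G\in\mathcal E}\langle\Gamma,G\rangle\le CJ^{-1/4}d.\tag{16}$$

Now suppose that $|\mathcal E|>2^{d/2}$. Since $\sum_{i\le d/10}\binom di\le2^{d/2}$, the Sauer–Shelah lemma gives a set $I$ of more than $d/10$ coordinates on which $\mathcal E$ realizes every sign pattern.

Choose $G\in\mathcal E$ matching the signs of $\Gamma$ on $I$, as a function of those signs alone. The other coordinates contribute zero in expectation. So the left side of (16) is at least $\sqrt{2/\pi}\,d/10$, which is a contradiction when $J$ is a sufficiently large constant. ∎
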